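\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\cin}{\mathrm{in}}
\newcommand{\cout}{\mathrm{out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Classification of sparse, noise-augmented data with multilinear Slow Feature Analysis is BQP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerenidis and Luongo proposed to classify data by a polynomial expansion followed by quantum Slow Feature Analysis, in the hope of using expansions too large for classical computers. On a plain list of examples, the kernel trick rules out a superpolynomial gain. We show that data augmentation changes this. Take $n$ labelled points in $\R^m$ with at most $k$ nonzero entries of size at most $L$, train with unit Gaussian input noise, and use all $2^m$ multilinear monomials as features. We estimate the score of a test point of the same kind to error $\epsilon$ with $\tilde O(nm(1+L)^{4k}/\epsilon)$ gates, without QRAM and without any assumption on conditioning. For fixed $k\ge3$ and polynomially bounded $L$, deciding the sign of the score, given a constant margin, is BQP-complete. For binary data with missing values, we also prove hardness for the full expansion, with the degree as part of the input. Finally, we construct distributions with missing values on which the multilinear classifier runs in quantum polynomial time and has $99\%$ test accuracy. No classical polynomial-time learner reaches $51\%$ on all of them unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$. The hard instances are synthetic, but the feature maps are standard and their kernels are classically easy.
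\end{abstract}

\section{Introduction}

A central question of quantum machine learning is whether a quantum computer can run an ordinary learning method, on classical data, superpolynomially faster than any classical computer. Kerenidis and Luongo \cite{KL20} studied one such method in detail. The data is expanded into $d$ monomials, reduced by Slow Feature Analysis (SFA), and labelled by a distance rule that they call the quantum Frobenius distance (QFD) classifier. They suggested that the real benefit would be accuracy: a running time polylogarithmic in $d$ would allow expansions of much higher degree.

Three obstacles stand in the way. First, their algorithm needs the expanded data in a quantum random access memory (QRAM). Second, its running time contains the ratio between the norm of the whitened data and the norm of its projection on the slow features. For $K$ classes and data of full rank, this ratio is $\sqrt{d/(K-1)}$. Third, $n$ examples span at most $n$ dimensions, so the kernel trick handles any degree in classical polynomial time.

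The third obstacle disappears under \emph{data augmentation}, where each example is replaced by a distribution of perturbed copies. The simplest case is training with input noise. A single noisy example already has a feature covariance of full rank. We show that the other two obstacles can then be avoided too, and that the resulting classifier has the full power of quantum computation.

The first contribution is a quantum algorithm for SFA on augmented data that uses no QRAM (Theorem~\ref{thm:alg}). It applies whenever the attributes are perturbed independently, at a cost governed by a condition number and a norm ratio. For sparse data, Gaussian noise and the multilinear expansion, we bound both parameters on every input (Corollary~\ref{cor:noise}).

The second and main contribution is a matching hardness result (Theorem~\ref{thm:main}). In that same setting, with three nonzero entries of polynomial size per point, finding the predicted class of a test point with constant margin is BQP-complete. For binary data with missing values we also treat the full degree-$p$ expansion used in \cite{KL20} (Theorem~\ref{thm:full}).

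A classifier can be hard to compute and still be no more accurate than an easy one. The last contribution therefore concerns accuracy (Theorem~\ref{thm:acc}). We give distributions, with missing values, on which multilinear SFA generalizes and runs in quantum polynomial time. Unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, no efficient classical learner of any kind reaches $51\%$ accuracy on all of them.

Throughout, the input is an explicit list of numbers, and gate counts include the cost of loading it. Completeness refers to promise problems and polynomial-time many-one reductions. The hard datasets encode quantum circuits, and we claim no speedup for MNIST or any other natural dataset.

\paragraph{Previous work}
Quantum algorithms for least squares \cite{WBL12} and for polynomial classifiers \cite{RML14} descend from the linear systems algorithm \cite{HHL09}. Matrix inversion is BQP-complete \cite{HHL09} when an exponentially large matrix is described by a circuit. For data in QRAM with small normalized Frobenius norm, the speedups are only polynomial \cite{Tan19,CGL20}, and this includes SFA \cite{CXB20}. The quartic query gap in that norm was recently shown to be tight up to logarithms \cite{CHKO26}. Zhao et al.\ \cite{ZZN26} avoid QRAM and obtain an exponential advantage in memory for classification. Our concern is time, with the whole dataset available to both machines.

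Superpolynomial advantages in learning from classical data are known under complexity assumptions \cite{LAT21,GD23,YIM23}. The closest completeness result is that of J\"ager and Krems \cite{JK23}, for classifiers with a quantum feature map. In these works the hard computation is built into the feature map or into a learner designed for the task. Here the features are monomials and the learner is a standard one. The hardness arises in whitening. We know of no earlier BQP-completeness result for least-squares classification with a fixed classical feature map on an explicitly listed training set.

The ingredients of the model are all classical: training with noise \cite{Bis95}, averaging the loss exactly over corruptions \cite{MCTW13}, models with all interaction terms \cite{NTO16,SS16}, and examples with unspecified attributes \cite{GKS03}. Our reductions use the Feynman--Kitaev clock \cite{KSV02}, in the matrix inversion form of \cite{HHL09}, and large penalties as in \cite{KKR06}. The new task is to realize such a clock as the covariance matrix of a dataset. In spirit this follows the discovery of quantum complexity in coupled oscillators \cite{BBK23} and in clique homology \cite{CK24}.

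\paragraph{Classical Slow Feature Analysis}
An \emph{expansion} maps $x\in\R^m$ to the vector $\phi(x)$ of all monomials of degree at most $p$ in which every exponent is at most $r$. The \emph{full} expansion has $r=p$. The \emph{multilinear} expansion has $r=1$ and $p=m$. It has $d=2^m$ features and the kernel $\prod_j(1+x_jx'_j)$. We identify a polynomial with its coefficient vector, so that $f(x)=\langle\phi(x),f\rangle$, and write $\norm f$ for the Euclidean norm.

An \emph{augmented dataset} consists of product distributions $D_1,\dots,D_n$ on $\R^m$, with labels $y_i$ and weights $w_i>0$. Put
\begin{equation}\label{eq:def}
B=\sum_i w_i\,\E_{D_i}\phi(x)\phi(x)^T,\qquad b=\sum_i w_iy_i\,\E_{D_i}\phi(x),\qquad f=B^+b .
\end{equation}
Thus $f$ is the minimizer of least norm of $\sum_iw_i\E_{D_i}(f(x)-y_i)^2$. We call $f(x_0)$ the \emph{score} of a test point $x_0$.

We work with two classes. Draw $(x,y)$ by choosing $i$ with probability proportional to $w_i$, and then taking $x\sim D_i$ and $y=y_i$. Supervised SFA \cite{WS02,Ber05} seeks the polynomial $g$ of mean zero and variance one that minimizes
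\[
\Delta(g)=\E\,(g(x)-g(x'))^2 ,
\]
where $x'$ is a fresh draw from the class of $x$. For classes of equal weight, this is the objective of \cite{KL20} in the limit of many augmented copies. The QFD rule assigns $x_0$ to the class $c$ that minimizes
\[
F_c=\frac{\E_c(g(x)-g(x_0))^2}{2\,(\E_c\,g(x)^2+g(x_0)^2)} ,
\]
where $\E_c$ is the expectation within that class. The next lemma is the known equivalence of SFA, Fisher's discriminant and least squares \cite{KM09,HTF09}, applied to this rule.

\begin{lemma}\label{lem:sfa}
Let $\bar y=\E y$. Suppose that $B$ is invertible and $f(x_0)\ne\bar y$. Then the slow feature is $\pm(f-\bar y)/\sqrt{\Var f}$, and QFD assigns the larger label to $x_0$ if and only if $f(x_0)>\bar y$.
\end{lemma}

\paragraph{Quantum algorithms for linear algebra}
We use two known results. The notation $\tilde O$ hides polylogarithmic factors.

\begin{theorem}[Pseudoinverse {\cite[Theorem 41]{GSLW19}}]\label{thm:pinv}
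Let $A=\tilde\Pi U\Pi$, with $U$ unitary and $\Pi,\tilde\Pi$ orthogonal projectors. Suppose that all nonzero singular values of $A$ are at least $\delta$, and let $0<\eta\le\delta\le1/2$. There is a circuit with one ancilla whose block from $\tilde\Pi$ to $\Pi$ is within $\eta$ of $\delta A^+/2$. It uses $O(\delta^{-1}\log(1/\eta))$ single-qubit gates and calls to $U$, $U^\dagger$ and NOT gates controlled by the projectors.
\end{theorem}

\begin{theorem}[Amplitude estimation \cite{BHMT02} with the Hadamard test]\label{thm:ae}
For a unitary $V$, one can estimate $\mathrm{Re}\bra0V\ket0$ to additive error $\eta$, with probability at least $0.999$, using $O(1+1/\eta)$ controlled calls to $V$ and $V^\dagger$.
\end{theorem}

In the reductions, a \emph{circuit} consists of Hadamard, NOT and Toffoli gates, and accepts if its first qubit is measured as $1$. Such circuits suffice for BQP \cite{Shi03}.

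\section{Quantum Slow Feature Analysis on augmented data}

The algorithm receives the test point, the weights, the labels and the moment matrices
\[
B_{ij}=\big(\E_{D_i}x_j^{a+a'}\big)_{0\le a,a'\le r},
\]
all as rational numbers. The contribution of example $i$ to $B$ is $w_i\bigotimes_jB_{ij}$, restricted to degree at most $p$. A quantum computer can apply this product one attribute at a time, so the expanded data is never stored. Define
\[
\Lambda_i=\prod_j\norm{B_{ij}},\qquad
\Lambda_0=\prod_j\sum_{a=0}^r x_{0j}^{2a},\qquad
\mu=\sum_{i=1}^nw_i\Lambda_i,\qquad
\rho^2=\frac{\Lambda_0}{\mu}\sum_{i=1}^nw_iy_i^2 .
\]

\begin{theorem}[QSFA without QRAM]\label{thm:alg}
Given $\kappa\ge1$ such that every nonzero eigenvalue of $B$ is at least $\mu/\kappa$, a quantum circuit with
\[
\tilde O\big(nmr^2\,\kappa\,(1+\rho/\epsilon)\big)
\]
one- and two-qubit gates estimates $f(x_0)$ to additive error $\epsilon$ with probability at least $0.999$. The circuit can be constructed in time polynomial in its size and the length of the input.
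\end{theorem}

For the multilinear expansion we have $\norm B\le\mu\le n\norm B$, so the best $\kappa$ is within a factor $n$ of the condition number of $B$. The parameter $\rho$ takes the place of the projection ratio of \cite{KL20}. Both can be exponentially large in general. For sparse data, the noise itself keeps them under control.

\begin{corollary}\label{cor:noise}
Let $x_0,\dots,x_n\in\mathbb Q^m$ each have at most $k$ nonzero entries, all of absolute value at most $L$. Take the multilinear expansion, $D_i=\mathcal N(x_i,I)$, $w_i=1$ and $y_i=\pm1$. Then $B$ is invertible. For $0<\epsilon\le1$, the score $f(x_0)$ can be estimated to additive error $\epsilon$, with probability at least $0.999$, using $\tilde O(nm(1+L)^{4k}/\epsilon)$ gates.
\end{corollary}

The proofs, together with that of Lemma~\ref{lem:sfa}, are in Appendix~\ref{app:alg}.

\section{Hardness of Slow Feature Analysis}

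We define the problem \textsc{Noisy-SFA}$(k)$. Its input is a list of points $x_0,\dots,x_n\in\mathbb Z^m$, written in unary, each with at most $k$ nonzero entries. The points $x_1,\dots,x_n$ have labels $\pm1$, half of each sign. Let $f$ be the multilinear polynomial that minimizes
\[
\sum_{i=1}^n\E_{\xi\sim\mathcal N(0,I)}\big(f(x_i+\xi)-y_i\big)^2 .
\]
Promised that $|f(x_0)|\ge1/2$, find the sign of $f(x_0)$. By Lemma~\ref{lem:sfa}, this is the class that SFA and QFD assign to $x_0$.

\begin{theorem}[Main theorem]\label{thm:main}
For every fixed $k\ge3$, \textsc{Noisy-SFA}$(k)$ is BQP-complete.
\end{theorem}

So the algorithm of Corollary~\ref{cor:noise} has no classical polynomial-time counterpart unless $\mathsf{BPP}=\mathsf{BQP}$. Only the first two moments of the noise matter, so any independent noise of mean zero and variance one gives the same problem.

The proof is in Appendix~\ref{app:main}. Each attribute acts as a qubit that records whether its variable occurs in a monomial. A noisy example acts as the identity wherever it is zero, so $B$ is a $3$-local Hamiltonian. Its terms are very restricted: each is a positive multiple of a tensor product of matrices
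\[
\begin{pmatrix}1&x\\x&1+x^2\end{pmatrix}.
\]
We work at two scales. Examples with two very large entries prevent the two variables from occurring in the same monomial. On the monomials that remain, examples with smaller entries impose nearly exact linear relations between coefficients. These relations can create qubits and apply gates, and the coefficients of $f$ then approximate the history of a quantum computation.

The next theorem treats the full expansion. An example is now a string in $\{0,1,?\}^m$, and its augmented copies are its completions in $\{0,1\}^m$.

\begin{theorem}[Full expansion]\label{thm:full}
Let a circuit with $S$ gates on $q$ qubits and a degree $2\le p\le q$ be given. In time $\poly(m)$, where $m=O(p\,2^{q/(p-1)}+S)$, one can construct examples in $\{0,1,?\}^m$ with labels in $\{0,1\}$, and a point $x_0\in\{0,1\}^m$, with the following properties.
\begin{enumerate}[(i)]
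\item Exactly one function $f$ of degree at most $p$ on $\{0,1\}^m$ takes the right label at every completion of every example. The value $f(x_0)$ is the probability that the circuit accepts $0^q$.
\item After a rescaling and reweighting given by a fixed rule, Theorem~\ref{thm:alg} estimates $f(x_0)$ to error $\epsilon\le1$ with $\tilde O(\poly(m)/\epsilon)$ gates.
\end{enumerate}
The exponents of both polynomials are independent of $p$.
\end{theorem}

Here the slow feature has $\Delta=0$, and $f$ is the same for all positive weights on the completions. Taking $p=q$ shows that estimating the score is BQP-hard. Now fix $p$ and let $S=\poly(q)$, so that $d=O(2^{qp/(p-1)})$. Suppose a classical algorithm estimated these scores to constant error in time $d^\gamma m^{c}$, with $\gamma<1$ and $c$ independent of $p$. By taking $p$ large, it would estimate the acceptance probability of every polynomial-size circuit in time $O(2^{\gamma'q})$ for some $\gamma'<1$. The proof of the theorem is in Appendix~\ref{app:full}.

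\section{The quantum classifier}

We now turn to independent training and test examples from a common distribution. Examples lie in $\{-1,0,1,?\}^m$ and labels in $\{0,1\}$. Some attributes are declared \emph{binary} and never take the value $0$. We fill each missing entry with a uniform sign, use the multilinear expansion, and weight each example by the inverse size of its class. Thus $\bar y=1/2$ whenever both classes occur.

A multilinear polynomial can depend arbitrarily on attributes that take only two values. For an assignment $u$ of signs to the binary attributes, write $f_u=f(u,\cdot)$. The polynomials $f_u$ can be chosen independently, and the loss equals
\begin{equation}\label{eq:split}
\sum_u\sum_i w_i\Pr\nolimits_{D_i}[u]\;\E_{D_i}(f_u-y_i)^2 .
\end{equation}
Only the term whose $u$ matches the test point is needed.

The \emph{quantum classifier} therefore does the following. It reads $u$ from the test point, replaces $w_i$ by $w_i\Pr_{D_i}[u]$, and deletes the binary attributes and the examples of weight zero. It then runs Theorem~\ref{thm:alg} with $\kappa=n^4$ and $\epsilon=1/5$, and compares the estimate with $1/2$. If the test point is incomplete, no example remains, or $\rho>1$, it simply outputs $0$. This is one fixed algorithm, and it takes polynomial time on every input.

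\paragraph*{Analysis of accuracy.}
The next theorem says that suitable examples can teach this classifier any function with a small quantum circuit.

\begin{theorem}\label{thm:acc}
Let $h:\Omega\to\{0,1\}$, with $\Omega\subseteq\{0,1\}^s$, be computed with error at most $1/4$ by a circuit with at most $S$ gates and at most $S$ qubits. Let $\mathcal A$ be any distribution on $\Omega$. To the circuit and $\mathcal A$ one can associate a distribution $\mathcal D$ on labelled examples with $m=\Theta(S)$ attributes, so that the following holds for every polynomial $n=n(m)\ge m^2$. Draw $n$ training examples and one test example independently from $\mathcal D$.
\begin{enumerate}[(i)]
\item For all large $S$, with probability at least $0.99$, both the exact SFA and QFD rule and the quantum classifier return the correct test label.
\item Suppose a classical randomized polynomial-time algorithm returns the correct label with probability at least $0.51$ for every such $\mathcal D$ with $S$ large. Then $\mathsf{BQP}\subseteq\mathsf{P/poly}$.
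\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:acc}. Part (ii) is the usual argument that treats examples as advice, as in \cite{GD23}. The new content is part (i). The data need not come from a quantum device. If $h$ is the discrete logarithm predicate used in \cite{LAT21} and $\mathcal A$ is uniform, then $\mathcal D$ can be sampled classically.

\section{Discussion}

Large polynomial expansions can give a quantum computer an advantage in both time and accuracy, as \cite{KL20} hoped, under standard complexity assumptions and for suitable augmented data. This is consistent with dequantization. In Theorem~\ref{thm:main} the matrix $B$ has rank $2^m$ and polynomial condition number, so its normalized Frobenius norm is exponential.

The sparsity in Theorem~\ref{thm:main} is within one of optimal, unless $\mathsf{BPP}=\mathsf{BQP}$. For $k=1$ we have $B=\sum_jM_j$, where $M_j$ acts on attribute $j$ alone. Hence
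\[
f(x_0)=\sum_iy_i\int_0^\infty\Big\langle\phi(x_0),\Big(\bigotimes_je^{-tM_j}\Big)\phi(x_i)\Big\rangle\,dt .
\]
Each integrand is a product of $m$ easily computed numbers. Since $\norm B$ and $\norm{B^{-1}}$ are polynomially bounded, a Riemann sum gives a classical polynomial-time algorithm. We leave $k=2$ open.

The polynomials in our reductions have large degree, and Corollary~\ref{cor:noise} is not efficient for dense images. Sparse data on which interaction models are already used, such as ratings \cite{NTO16}, is a more plausible place to look for a practical gain. Whether interactions of high order improve accuracy there enough to justify a quantum computer is an empirical question.

\appendix

\section{Quantum Slow Feature Analysis}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:sfa}]
Since $y$ takes two values, $\E[g\mid y]$ is affine in $y$. The law of total variance gives
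\[
1=\Var g=\frac{\Delta(g)}2+\frac{\Cov(g,y)^2}{\Var y}.
\]
The residual $y-f$ is orthogonal to all features, so $\E f=\bar y$ and $\Cov(g,y)=\Cov(g,f)$. The assumptions give $\Var f>0$. By Cauchy--Schwarz, $\Delta$ is minimized exactly at $g=\pm(f-\bar y)/\sqrt{\Var f}$.

The sign does not affect $F_c$, so take the plus sign. Then $\E_cg$ is positive for the larger label and negative for the smaller one. The claim follows from
\[
F_c=\frac12-\frac{g(x_0)\,\E_cg}{\E_cg^2+g(x_0)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Store a monomial as its list of exponents, in $m$ registers with $r+1$ levels each. The constant monomial is $\ket0$. Let $P$ project on degree at most $p$, and put
\[
R_i=\bigotimes_jB_{ij}^{1/2},\qquad R=\sum_i\sqrt{w_i}\,\ket i\otimes R_iP,\qquad e=\sum_i\sqrt{w_i}\,y_i\ket i\otimes R_i\ket0 .
\]
For $F$ in the range of $P$, independence of the attributes gives $\E_{D_i}(F-y_i)^2=\norm{R_i(F-y_i\ket0)}^2$. So the loss is $\norm{RF-e}^2$, and we have $B=R^TR$ and $f=R^+e$. We may assume $e\ne0$.

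Each $R_i\ket0$ is a product of unit vectors, because the top left entry of $B_{ij}$ is $1$. Hence $\norm e^2=\sum_iw_iy_i^2$, and $\ket e=e/\norm e$ can be prepared with $\tilde O(nmr)$ gates. The product state
\[
\ket{x_0}=\Lambda_0^{-1/2}\bigotimes_j\sum_{a=0}^rx_{0j}^a\ket a
\]
takes $\tilde O(mr)$ gates. With $A=R/\sqrt\mu$ we get
\[
f(x_0)=\rho\,\bra{x_0}A^+\ket e .
\]

To encode $A$, let $C_{ij}=(B_{ij}/\norm{B_{ij}})^{1/2}$, and define a unitary on register $j$ and its own flag qubit by
\[
U_{ij}=\begin{pmatrix}C_{ij}&\sqrt{I-C_{ij}^2}\\[2pt] \sqrt{I-C_{ij}^2}&-C_{ij}\end{pmatrix}.
\]
Let $U$ map an index register from $\ket0$ to $\sum_i\sqrt{w_i\Lambda_i/\mu}\ket i$, and then apply $\bigotimes_jU_{ij}$ controlled on $i$. This takes $\tilde O(nmr^2)$ gates. Let $\tilde\Pi$ check that all flags are zero. Let $\Pi$ check in addition that the index is zero and that the registers hold a monomial of the expansion. Both checks take $\tilde O(m)$ gates, and $\tilde\Pi U\Pi=A$.

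The nonzero singular values of $A$ are at least $\kappa^{-1/2}$, so Algorithm~\ref{alg} is correct. It uses $U$ a total of $\tilde O(\sqrt\kappa\,(1+\rho\sqrt\kappa/\epsilon))$ times. All gates are computed from matrices of order $O(r)$ and explicit lists of amplitudes, and inverse polynomial precision suffices.
\end{proof}

\begin{algorithm}[h]
\caption{QSFA on augmented data}\label{alg}
\begin{algorithmic}[1]
\Require Moments $B_{ij}$, weights, labels, a test point $x_0$, and parameters $\kappa,\epsilon$.
\Ensure An estimate of $f(x_0)$ with additive error $\epsilon$.
\State Set $\delta=1/(2\sqrt\kappa)$ and $\eta=\min\{\delta,\ \epsilon\delta/(4\rho)\}$.
\State Build $U$, and use Theorem~\ref{thm:pinv} to encode a matrix $M$ within $\eta$ of $\delta A^+/2$.
\State Estimate $\mathrm{Re}\bra{x_0}M\ket e$ to error $\eta$ by Theorem~\ref{thm:ae}.
\State Multiply the estimate by $2\rho/\delta$.
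\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
On multilinear polynomials, the derivative $\partial_j$ acts as $\ket0\bra1$ on register $j$. Translation by $x$ is the operator
\[
T_x=\prod_j(I+x_j\partial_j).
\]
The multilinear monomials are orthonormal under $\mathcal N(0,I)$. So, for any weights,
\begin{equation}\label{eq:noise}
B=\sum_iw_i\,T_{x_i}^TT_{x_i},\qquad b=\sum_iw_iy_i\,\phi(x_i).
\end{equation}
Put $\Lambda=(1+L)^{2k}$. Both $T_{x_i}$ and its inverse $T_{-x_i}$ have norm at most $\sqrt\Lambda$. With unit weights, this gives $\mu\le n\Lambda$ and $B\succeq(n/\Lambda)I$. Also $\Lambda_0\le\Lambda$. We may therefore take $\kappa=\mu\Lambda/n\le\Lambda^2$, and then $\kappa\rho=\Lambda\sqrt{\Lambda_0\mu/n}\le\Lambda^2$.
\end{proof}

\section{Hardness with Gaussian noise}\label{app:main}

We prove Theorem~\ref{thm:main}. Membership in BQP follows from Corollary~\ref{cor:noise}. For hardness, let $U$ be a circuit on $q$ qubits and put
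\[
\alpha=\Pr[\text{accept}]-\Pr[\text{reject}]=\bra{0^q}U^T(-Z_1)U\ket{0^q}.
\]
Finding the sign of $\alpha$, given that $|\alpha|\ge0.9$, is BQP-hard. We construct an instance of \textsc{Noisy-SFA}$(3)$ with $|f(x_0)-\alpha|\le0.05$.

\medskip\noindent\emph{The schedule.}
We divide the computation of $\alpha$ into stages $t=0,\dots,N$. At stage $t$ there is a set $A_t$ of \emph{stored} qubits and a disjoint set $M_t$ of at most three \emph{active} qubits. Let $\mathcal H_t$ be the real state space of $A_t\cup M_t$. Each step $G_t:\mathcal H_{t-1}\to\mathcal H_t$ has one of two types.
\begin{itemize}
\item A \emph{move} transfers one qubit between the two sets, and $G_t=I$.
\item An \emph{operation} has $A_t=A_{t-1}$ and applies a matrix $O_t$ to the active qubits. It applies a gate or $-Z$, creates a qubit in the state $\ket0$, or removes a qubit by applying $\bra0$.
\end{itemize}
Start with no qubits, and create and store all $q$ of them. For each gate of $U^T(-Z_1)U$, fetch its qubits, apply it, and store them again. Finally fetch and remove each qubit. Then $N$ is linear in the number of gates and qubits, $\mathcal H_0=\mathcal H_N=\R$, and $G_N\cdots G_1=\alpha$. Every $G_t$ has norm at most one, and every row of $O_t$ has at most two nonzero entries.

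\medskip\noindent\emph{The attributes.}
There are attributes $z_{j,0},z_{j,1}$ for each qubit $j$, and \emph{clock} attributes $c_{t,\sigma}$ for each stage $t$ and each $\sigma\in\{0,1\}^{M_t}$. So $m=O(N)$. Call the clock attributes of the first and last stages $\cin$ and $\cout$. Write $\ket\cin$ and $\ket\cout$ for the corresponding monomials of degree one, and $\ket\emptyset$ for the constant monomial.

The \emph{legal} monomials are those of the form
\[
c_{t,\sigma}\prod_{j\in A_t}z_{j,s_j},\qquad s_j\in\{0,1\}.
\]
We identify their span $\mathcal L$ with $\bigoplus_t\mathcal H_t$. Two attributes are in \emph{conflict} if they are distinct clock attributes, or if they are $c_{t,\sigma}$ and $z_{j,s}$ with $j\notin A_t$. Let $\Pi$ project on the monomials that contain no conflict. Its range contains $\mathcal L$, and $\partial_u\partial_v\Pi=0$ for every conflict $\{u,v\}$.

\medskip\noindent\emph{The ideal matrix.}
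For an operation at step $t$ and each $\sigma\in\{0,1\}^{M_t}$, define the \emph{relation}
\begin{equation}\label{eq:op}
\ell=\partial_{c_{t,\sigma}}-\sum_{\sigma'}(O_t)_{\sigma\sigma'}\,\partial_{c_{t-1,\sigma'}} .
\end{equation}
For a move of qubit $j$ at step $t$, write $\{t-1,t\}=\{t',t''\}$, where $j$ is active at $t'$ and stored at $t''$. For each $\sigma\in\{0,1\}^{M_{t''}}$ and $s\in\{0,1\}$, define the relation
\begin{equation}\label{eq:move}
\ell=\partial_{c_{t',(\sigma,s)}}-\partial_{c_{t'',\sigma}}\partial_{z_{j,s}} .
\end{equation}
There are at most $8N$ relations, each of norm at most $3$. Put
\[
H=\Pi\Big(\partial_\cin^T\partial_\cin+\sum_\ell\ell^T\ell\Big)\Pi .
\]

We claim that $H$ preserves $\mathcal L$. A relation $\ell$ sends a legal monomial to a multiple of $\prod_{i\in A}z_{i,s_i}$, where $A=A_t$ in \eqref{eq:op} and $A=A_{t'}$ in \eqref{eq:move}. The operator $\partial_u^T$ inserts the variable $u$ if it is absent. So each term of $\ell^T$ turns this product back into a legal monomial. The term $\partial_\cin^T\partial_\cin$ is diagonal, which proves the claim.

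For $\psi=(\psi_0,\dots,\psi_N)\in\mathcal L$, the relations of step $t$ list the coordinates of $\psi_t-G_t\psi_{t-1}$, up to sign. Therefore
\[
\langle\psi,H\psi\rangle=\norm{\psi_0}^2+\sum_{t=1}^N\norm{\psi_t-G_t\psi_{t-1}}^2=\norm{(I-E)\psi}^2 ,
\]
where $(E\psi)_t=G_t\psi_{t-1}$ and $(E\psi)_0=0$. We have $(I-E)^{-1}=\sum_{t=0}^NE^t$, so $H|_{\mathcal L}\succeq(N+1)^{-2}I$. Since $E^T\ket\cin=0$,
\[
\bra\cout(H|_{\mathcal L})^{-1}\ket\cin=\bra\cout(I-E)^{-1}\ket\cin=\alpha .
\]
Set $\lambda=1/(100(N+1)^4)$. The resolvent identity on the invariant subspace $\mathcal L$ gives
\begin{equation}\label{eq:e1}
\big|\bra\cout(H+\lambda\Pi)^+\ket\cin-\alpha\big|\le\lambda(N+1)^4=0.01 .
\end{equation}

\medskip\noindent\emph{One point for each relation.}
Let $L$ be a positive integer. For a relation $\ell=\sum_u\gamma_u\partial_u$ of type \eqref{eq:op}, let entry $u$ of the point $x_\ell$ be the integer nearest to $L^2\gamma_u$. The attributes involved are in conflict with each other, so
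\[
T_{x_\ell}\Pi=\Big(I+\sum_u(x_\ell)_u\partial_u\Big)\Pi .
\]
For a relation $\ell=\partial_u-\partial_v\partial_z$ of type \eqref{eq:move}, let $x_\ell$ have the entries $L^2,-L,L$ at $u,v,z$, and zeros elsewhere. Here $u$ is in conflict with both $v$ and $z$, so
\[
T_{x_\ell}\Pi=(I-L\partial_v+L\partial_z+L^2\ell)\,\Pi .
\]
In both cases $x_\ell$ has at most three nonzero entries, $\norm{T_{x_\ell}}\le8L^6$, and $\norm{(L^{-2}T_{x_\ell}-\ell)\Pi}\le3/L$. Hence
\begin{equation}\label{eq:rel}
\norm{\Pi\,(L^{-4}T_{x_\ell}^TT_{x_\ell}-\ell^T\ell)\,\Pi}\le27/L .
\end{equation}

\medskip\noindent\emph{The dataset.}
Let $\Gamma$ and $L'$ be further positive integers, and let $e_u$ denote a coordinate vector. The training set consists of:
\begin{enumerate}[(a)]
\item the points $\pm Le_\cin$, with labels $\pm1$ and weight $1/(2L^2)$ each;
\item the origin, with weight $\lambda$;
\item each point $x_\ell$, with weight $L^{-4}$;
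\item the point $L'(e_u+e_v)$ for each conflict $\{u,v\}$, with weight $\Gamma L'^{-4}$.
\end{enumerate}
In (b), (c) and (d), the weight is split equally between the two labels. Multiplying all weights by $2L^4L'^4/\lambda$ makes them integers and leaves $f$ unchanged. So they can be realized by repeating points, and the two classes have equal size. The test point is $x_0=Le_\cout$.

By \eqref{eq:noise} we have $b=\ket\cin/L$, and (b) gives $B\succeq\lambda I$. Since $\phi(x_0)=\ket\emptyset+L\ket\cout$,
\begin{equation}\label{eq:e2}
\big|f(x_0)-\bra\cout B^{-1}\ket\cin\big|\le\frac1{L\lambda}.
\end{equation}

\medskip\noindent\emph{The error.}
The contribution of (a), (b) and (c) to $B$ is
\[
C=(\lambda+L^{-2})I+\partial_\cin^T\partial_\cin+L^{-4}\sum_\ell T_{x_\ell}^TT_{x_\ell}.
\]
We have $C\succeq\lambda I$ and $\norm C\le515NL^8$. By \eqref{eq:rel}, $\Pi C\Pi$ is within $217N/L$ of $H+\lambda\Pi$. Both are at least $\lambda$ on the range of $\Pi$, so
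\begin{equation}\label{eq:e3}
\norm{(\Pi C\Pi)^+-(H+\lambda\Pi)^+}\le\frac{217N}{L\lambda^2}.
\end{equation}

Let $Q=\sum(\partial_u\partial_v)^T\partial_u\partial_v$, summed over conflicts. This diagonal matrix counts the conflicts in a monomial, so $Q\Pi=0$ and $Q\succeq I-\Pi$. Index blocks by $0$ for the range of $\Pi$ and by $1$ for its complement. Block inversion gives
\[
(C+\Gamma Q)^{-1}=\begin{pmatrix}C_{00}^{-1}&0\\0&0\end{pmatrix}+Y\Sigma^{-1}Y^T,\qquad Y=\begin{pmatrix}-C_{00}^{-1}C_{01}\\I\end{pmatrix},
\]
where $\Sigma=C_{11}-C_{10}C_{00}^{-1}C_{01}+\Gamma Q_{11}\succeq\Gamma I$. Therefore
\begin{equation}\label{eq:e4}
\norm{(C+\Gamma Q)^{-1}-(\Pi C\Pi)^+}\le\frac{(1+515NL^8/\lambda)^2}{\Gamma}.
\end{equation}

For a point $x=L'(e_u+e_v)$ of type (d), we have $\norm{L'^{-2}T_x-\partial_u\partial_v}\le3/L'$. So the total contribution of (d) is within $15m^2\Gamma/L'$ of $\Gamma Q$, and
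\begin{equation}\label{eq:e5}
\norm{B^{-1}-(C+\Gamma Q)^{-1}}\le\frac{15m^2\Gamma}{L'\lambda^2}.
\end{equation}

Choose $L$, then $\Gamma$, then $L'$, so that the bounds in \eqref{eq:e2}--\eqref{eq:e5} are each at most $0.01$. All three integers can be taken polynomial in $N$, so the instance has polynomial size in unary. Adding these bounds to \eqref{eq:e1} gives $|f(x_0)-\alpha|\le0.05$. \qed

\medskip
The repeated points with opposite labels are only a convenience. Add one attribute, equal to $0$ on (a) and on $x_0$, and to $2L'y_i$ on the other examples. The points now have at most four nonzero entries, and the sum of the new attribute and $\cin$ separates the classes. The matrix $B$ is block diagonal with respect to the presence of the new variable. In the block without it, $B$ and $b$ are unchanged, and hence so is $f(x_0)$.

\section{The full expansion}\label{app:full}

Theorems~\ref{thm:full} and~\ref{thm:acc} share an exact encoding of circuits. A \emph{table} is a function $\psi:V\times\{0,1\}^q\to\R$, with rows $\psi_v=\psi(v,\cdot)$. A \emph{test} $(C,\pi)$ consists of a set of rows $C\subseteq V$ and a pattern $\pi\in\{0,1,*\}^J$ on a set $J$ of at most three qubits. Its \emph{residual} is the vector with entries
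\[
\sum_{v\in C}\ \sum_{a\in\{0,1\}^J\text{ matching }\pi}\psi(v,(a,z')),\qquad z'\in\{0,1\}^{[q]\setminus J}.
\]
The table \emph{passes} the test if the residual is zero.

Let $\mathcal G$ be the finite set of $8\times8$ matrices of norm at most one with entries in $\frac12\mathbb Z$. Up to tensoring with identities, it contains NOT, Toffoli, $\ket1\bra1$ and a pair of Hadamard gates. By pairing each Hadamard gate with another on a spare qubit, we can write any circuit over $\mathcal G$ without changing its acceptance probability.

\begin{lemma}\label{lem:table}
There are constants $\nu$ and $c$ with the following property. Let $G_1,\dots,G_N\in\mathcal G$ each act on three of $q$ qubits. Let $V$ be the disjoint union of $V_0=\{0\}$ and sets $V_1,\dots,V_N$ of size $\nu$, with $t\in V_t$. For each $t\ge1$ there are at most $c$ tests, on the rows $V_t\cup\{t-1\}$ and the qubits of $G_t$, which depend only on $G_t$ and satisfy:
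\begin{enumerate}[(i)]
\item every row $\psi_0$ extends to exactly one table that passes all the tests, and that table has $\psi_N=G_N\cdots G_1\psi_0$;
\item every table obeys $\norm\psi^2\le cN^2(\norm{\psi_0}^2+\res(\psi))$, where $\res(\psi)$ is the sum of the squared norms of all residuals.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $q=3$ and $N=1$, and write $G=G_1$. Given an entry $\psi(v,a)$ and a fresh row $v'$, we have two ways to copy it.
\begin{itemize}
\item The tests $(\{v,v'\},a)$ and $(\{v'\},a'')$ for all $a''\ne a$ force $\psi(v',a)=-\psi(v,a)$.
\item For $a'\ne a$, the tests $(\{v,v'\},a)$, $(\{v'\},{*}{*}{*})$ and $(\{v'\},a'')$ for all $a''\notin\{a,a'\}$ force $\psi(v',a')=\psi(v,a)$.
\end{itemize}
In each case the tests determine the fresh row and put no constraint on older rows. With at most two such steps, we can copy any entry into any column of a fresh row, with either sign.

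For each column $a'$, make two copies of $\psi(1,a')$ in that column. For each $a$, also make $2|G_{a'a}|$ copies of $-\mathrm{sign}(G_{a'a})\,\psi(0,a)$ there. Add the test that these copies sum to zero. The system now says that $2\psi_1=2G\psi_0$ and determines all other rows. Pad it with rows forced to zero, so that the number of rows does not depend on $G$. This proves (i) for one gate.

Consequently $\psi_1-G\psi_0$ is a fixed linear function of the residuals, and $\psi$ is a fixed linear function of $\psi_0$ and the residuals. Since $\mathcal G$ is finite, these linear maps have norm at most a constant $c'$. For larger $q$ they are tensored with the identity, which preserves their norms.

Now use this system at each step. Part (i) follows by induction. Let $r_t$ be the norm of all residuals of step $t$ together. Since $\norm{G_t}\le1$,
\[
\norm{\psi_t}\le\norm{\psi_0}+c'\sum_{t'\le t}r_{t'}\le\norm{\psi_0}+c'\sqrt{N\res(\psi)} .
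\]
Substituting this in $\norm\psi^2\le c'^2\sum_t(\norm{\psi_{t-1}}^2+r_t^2)$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Add spare qubits so that the qubits form $p-1$ groups of size $\beta=\lceil(q+2)/(p-1)\rceil$. Write the circuit $U$ over $\mathcal G$. Apply Lemma~\ref{lem:table} to the $N=2S+1$ factors of $U^T\ket1\bra1_1U$. For each qubit, add the test on row $0$ with pattern $1$ on that qubit.

We use $p$ blocks of attributes. The clock block has an attribute $c_v$ for each row $v$. Group $j$ has a block with an attribute $z_{j,\sigma}$ for each $\sigma\in\{0,1\}^\beta$. This gives the stated bound on $m$, and $N\le m$. The examples are as follows, with all blocks not mentioned left missing.
\begin{enumerate}[(a)]
\item For each block, set that block to zero. The label is $0$.
\item Take a test $(C,\pi)$ and an assignment to the remaining qubits of the groups that it touches. Set the clock block to the indicator of $C$. Set each touched block to the indicator of the strings $\sigma$ that agree with $\pi$ and with the assignment. The label is $0$.
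\item Set $c_0$ and all $z_{j,0^\beta}$ to one, and every other attribute to zero. The label is $1$.
\end{enumerate}
The point $x_0$ is as in (c), with $c_N$ in place of $c_0$. There are $n=O(m^4)$ examples.

\emph{Part (i).} On $\{0,1\}^m$, a function of degree at most $p$ is represented by a unique multilinear polynomial of degree at most $p$. The examples (a) say that each of its monomials meets all $p$ blocks. It therefore has the form
\begin{equation}\label{eq:setml}
\sum_{v,\sigma_1,\dots,\sigma_{p-1}}\psi\big(v,(\sigma_1,\dots,\sigma_{p-1})\big)\;c_v\prod_jz_{j,\sigma_j}
\end{equation}
for a table $\psi$. Substituting an example (b) leaves a polynomial in the missing attributes. As the assignment varies, the coefficients of these polynomials are exactly the entries of the residual of the test. So (b) and (c) say that $\psi$ passes all tests and that $\psi_0=\ket{0\cdots0}$. By Lemma~\ref{lem:table}(i) there is exactly one solution, and its value at $x_0$ is the acceptance probability.

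\emph{Part (ii).} Let $L=2m$ and multiply all attributes by $L$. Fill a missing entry with $L$ with probability $L^{-2}$, and with $0$ otherwise. Give weight $L^{-2o}$ to an example with $o$ nonzero specified entries. Use the expansion with $r=1$ and degree $p$. Every completion has positive probability and the fit is exact, so the score is unchanged.

The moment matrix of a missing attribute has eigenvalues $1\pm1/L$. That of a specified attribute has norm $1$ or $1+L^2$. Also $(1+1/L)^m\le2$ and $(1-1/L)^m\ge1/2$. Hence $1\le w_i\Lambda_i\le2$, which gives $n\le\mu\le2n$ and $\rho^2\le2/n\le1$.

It remains to bound $\mathcal E(F)=\langle F,BF\rangle$ from below. Write $F=F_0+F_1$, where $F_1$ has the form \eqref{eq:setml} and each monomial of $F_0$ misses some block. The examples (a) give $\norm{F_0}^2\le2\mathcal E(F)$. Since $\norm B\le\mu$,
\[
\mathcal E(F_1)\le2\mathcal E(F)+2\mu\norm{F_0}^2\le(2+8n)\,\mathcal E(F).
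\]
An example (b) has at most $o_0=\nu+25$ nonzero entries. The example (c) contributes $\psi(0,0\cdots0)^2$ to $\mathcal E(F_1)$, and the added tests cover all other entries of $\psi_0$. By Lemma~\ref{lem:table}(ii),
\[
\mathcal E(F_1)\ge\tfrac12L^{-2o_0}\big(\norm{\psi_0}^2+\res(\psi)\big)\ge\frac{\norm{F_1}^2}{2cN^2L^{2o_0}} .
\]
So $\kappa=O(n^2N^2L^{2o_0})$ is admissible. This is a polynomial in $m$ whose exponent does not depend on $p$.
\end{proof}

\section{Accuracy of the quantum classifier}\label{app:acc}

We prove Theorem~\ref{thm:acc}. Here the symbols $0$, $1$ and $*$ are represented by the attribute values $+1$, $-1$ and $0$. The value of a multilinear polynomial at the centre of a subcube is its average over the vertices of that subcube. This lets a single example express a test.

\medskip\noindent\emph{The table.}
Write the circuit $U$ over $\mathcal G$, on an even number $q\ge4$ of qubits. For an input $\omega$, let $X^\omega$ flip the qubits $j$ with $\omega_j=1$. With $\mathsf H$ the Hadamard gate, factor
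\[
\mathsf H^{\otimes q}X^\omega U^T\ket1\bra1_1UX^\omega\mathsf H^{\otimes q}=G_N\cdots G_1,\qquad N=O(S).
\]
Each $G_t\in\mathcal G$ acts on a fixed triple of qubits and depends on at most one bit of $\omega$. Apply Lemma~\ref{lem:table}. If $\psi_0$ is the all-ones row and all tests pass, then the average entry of $\psi_N$ is the probability that $U$ accepts $\omega$.

\medskip\noindent\emph{The clock.}
Encode the $i$th row of $V_t$ by a string with two parts. The first is the Gray code of $t$, so that consecutive values of $t$ differ in one bit. The second is the indicator vector, of length $2\nu$, of the pair $(t\bmod2,\,i)$. The codewords have length $\tau=\lceil\log_2(N+1)\rceil+2\nu$, so $2^\tau=O(N)$.

For a test $(C,\pi)$ of step $t$, let $Q_C$ be the smallest subcube containing the codewords of $C$. It has dimension at most $2\nu+1$, and it contains no other codeword. Indeed, the first part of a codeword in $Q_C$ places its row in $V_{t-1}\cup V_t$, and the second part then identifies that row as a member of $C$. Moreover, each string lies in $Q_C$ for only $O(1)$ tests, because its first part leaves at most two choices of step.

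\medskip\noindent\emph{The distribution.}
There are $s$ input attributes and $S$ padding attributes, all declared binary. There are also $\tau$ clock attributes and $q$ work attributes. We define $O(S)$ examples called \emph{rules}, with all attributes not mentioned left missing.
\begin{enumerate}[(a)]
\item The clock is the codeword of row $0$. The label is $1$.
\item For each $\tau$-bit string that is not a codeword, the clock is that string. The label is $0$.
\item For each test $(C,\pi)$, the clock is the centre of $Q_C$ and the tested work attributes are set to $\pi$. The label is $0$. If the step depends on $\omega_j$, include the tests for both values, with input attribute $j$ set accordingly.
\end{enumerate}
A \emph{query} has input $\omega\sim\mathcal A$, uniform padding, the codeword of row $N$ as its clock, and the value $0$ in all work attributes. Its label is $h(\omega)$. The distribution $\mathcal D$ returns a uniformly random rule with probability $1/200$, and a query otherwise.

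\medskip\noindent\emph{Proof of (i).}
Consider the event that the test example is a query, every rule occurs in the training set, and no training query has the same padding as the test example. It fails with probability at most
\[
\frac1{200}+O(S)\,e^{-\Theta(n/S)}+n2^{-S}=\frac1{200}+o(1).
\]
Assume that it holds. Let $u$ be the binary part of the test point, with input $\omega$. The term of \eqref{eq:split} for $u$ involves only the rules compatible with $\omega$. After a common rescaling, their weights lie in $[1,2n]$. From now on $B$, $\mu$, $\Lambda_i$ and $\rho$ refer to this reduced dataset.

A specified sign has a moment matrix of norm $2$. A zero or a missing entry has one of norm $1$. So $\Lambda_i\le2^{\tau+3}$ and $\mu\le n^22^{\tau+4}$. The examples with label $1$ have $\Lambda_i=2^\tau=\Lambda_0$, so $\rho\le1$.

Let $F$ be a multilinear polynomial in the clock and work attributes. Let $\psi$ be the table of its values at the vertices whose clock is a codeword, and let $\psi'$ list its values at the other vertices. By Parseval's identity,
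\[
\norm F^2=2^{-\tau-q}\big(\norm\psi^2+\norm{\psi'}^2\big).
\]
The rules (a) and (b) give $\norm{\psi_0}^2+\norm{\psi'}^2\le2^q\langle F,BF\rangle$. At a completion of a rule (c), $F$ is an average over $O(1)$ vertices. The sum over those vertices is one entry of the residual plus $O(1)$ entries of $\psi'$. Each entry of $\psi'$ occurs in $O(1)$ such sums. It follows that $\res(\psi)=O(2^q)\langle F,BF\rangle$. Lemma~\ref{lem:table}(ii) now gives
\[
\norm F^2\le O(N^22^{-\tau})\,\langle F,BF\rangle .
\]
Thus $B$ is invertible and $\mu\norm{B^{-1}}=O(n^2N^2)\le n^4$ for large $S$. The rules make the quadratic form positive definite for every other $u$ too, so Lemma~\ref{lem:sfa} applies to the whole dataset.

The polynomial with $\psi'=0$ whose table extends the all-ones row fits all compatible rules exactly. It is therefore $f_u$, and $f(x_0)$ is the probability that $U$ accepts $\omega$. This is within $1/4$ of $h(\omega)$, so the SFA and QFD rule is correct. With probability at least $0.999$ the quantum estimate is within $1/5$ of $f(x_0)$, and then it gives the same label. The total failure probability is at most $0.006+o(1)$.

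\medskip\noindent\emph{Proof of (ii).}
Let $h$ be a language in BQP restricted to inputs of length $s$, so that $S=\poly(s)$. The assumed algorithm is correct on queries with probability at least $0.505$. By averaging, we can fix its training set, its random bits and the padding of the test point. This gives a Boolean circuit that agrees with $h$ with probability at least $0.505$ under $\mathcal A$. Its size is bounded by a polynomial in $s$ that does not depend on $\mathcal A$.

Since $\mathcal A$ is arbitrary, the minimax theorem gives a distribution over such circuits that is correct with probability at least $0.505$ on every input. By Hoeffding's inequality and a union bound, the majority of some $O(s)$ of these circuits is correct on all $2^s$ inputs. So the language is in $\mathsf{P/poly}$. \qed

\end{document}
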